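\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{rem}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{American Puts with Last Exit Times:\\ Sharp Lower Bounds for Continuous Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much value a finite-maturity American put can lose by being cancelled at the last exit time of the stock from a level $L$. The strike is $1$, the level lies in $(0,1]$, the stock starts at or above $L$ and pays no dividends, and the interest rate is non-negative. Let $V$ and $V^A$ be the prices with and without cancellation. In the Black--Scholes model, studied by Wu and Li, we prove $V\ge V^A/4$ and find the best constant for each $L$. For an arbitrary continuous price we prove $V^A\le f(V)$, with a function $f$ that depends only on $L$ and cannot be lowered. For $L>1/2$ it solves a delay equation, which reads $f'(v)=1+f(4v)/(4v)$ when $L=1$, and we construct models with zero interest rate that attain equality. In particular, no positive constant can replace $1/4$ for all continuous models and all levels. If the volatility varies by a factor of at most $N$, the best constant is asymptotic to $(\log4-1)/\log N$ as $N\to\infty$.

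\medskip
\noindent\textbf{Classifications:} 60G40, 60G44, 91G20
\end{abstract}

\section{Introduction}
A put that is cancelled when the stock leaves $[L,\infty)$ for the last time can be lost without its holder knowing it. Wu and Li \cite{WL} analyse this contract on a finite horizon under constant volatility. Its price never exceeds that of the standard American put. They show that the two prices agree, for initial values at or above $L$, when the standard exercise boundary stays above $L$. We ask how far this comparison extends, first to all parameters and then to all continuous price processes.

\medskip
\noindent\textbf{The problem.}
Prices are measured in units of the strike, and $0<L\le1$. A \emph{model} consists of a rate $r\ge0$, a maturity $T\in(0,\infty)$, a filtered probability space satisfying the usual conditions, and a continuous non-negative adapted process $X$ such that
\[
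X_0=x\ge L,\qquad (e^{-rt}X_t)_{t\in[0,T]}\ \text{is a local martingale}.
\]
With $\theta=\sup\{t\in[0,T]:X_t\ge L\}$, the two prices are
\begin{equation}\label{V}
V=\sup_{\tau}\E\big[e^{-r\tau}(1-X_\tau)^+I\{\tau<\theta\}\big],\qquad
V^A=\sup_{\tau}\E\big[e^{-r\tau}(1-X_\tau)^+\big],
\end{equation}
where $\tau$ runs over the stopping times with values in $[0,T]$. A model has \emph{volatility ratio at most $N$} if
\[
dX_t=rX_t\,dt+\sigma_tX_t\,dW_t,\qquad \underline\sigma\le\sigma_t\le N\underline\sigma,
\]
for a Brownian motion $W$ of the filtration, a progressively measurable $\sigma$ and a constant $\underline\sigma>0$. The case $N=1$ is the Black--Scholes model.

\medskip
\noindent\textbf{Reformulation.}
As in \cite{WL}, conditioning turns the indicator in \eqref{V} into the Az\'ema supermartingale, the probability that the stock visits $[L,\infty)$ again. Exercising no later than the first visit to $L$ avoids cancellation and gives the elementary bound $V\ge(1-L)V^A$. This bound degenerates as $L$ approaches the strike. To improve it, the holder has to exercise below $L$ and accept some risk of being too late.

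\medskip
\noindent\textbf{Analytical contributions.}
A general model has no free boundary to analyse and no formula for the Az\'ema supermartingale. We use three tools instead:
\begin{enumerate}
\item a family of exercise rules whose threshold is reset at the start of each excursion below $L$;
\item a mixture of the resulting inequalities, with weights given by a delay equation;
\item a model in which the price is frozen at a depth that increases after each deep excursion, together with a supermartingale that bounds the payoff of every exercise rule.
\end{enumerate}

\medskip
\noindent\textbf{Main results.}
Put
\begin{equation}\label{const}
\delta=1-L,\qquad c=\begin{cases}1-L,&L\le1/2,\\ 1/(4L),&L>1/2,\end{cases}\qquad \lambda=\log4-1=0.386\ldots
\end{equation}
\begin{enumerate}
\item Constant volatility. In the Black--Scholes model $V\ge cV^A\ge V^A/4$. For each $r$, $T$, $L$ and $x\ge L$, the ratio $V/V^A$ tends to $c$ as $\sigma\to\infty$ (Proposition \ref{BS}).
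\item The exact bound for continuous prices. Every model satisfies $V^A\le f(V)$, where $f$ is the concave function of Definition \ref{deff}. For $L>1/2$ and each $v\in(\delta,c]$, a model with $r=0$ has $V=v$ and $V^A=f(v)$ (Theorem \ref{main}). When $L=1$,
\[
f'(v)=1+\frac{f(4v)}{4v}\quad\text{and}\quad 0\le f(v)-\frac{v\log(1/v)}{\lambda}\le v\qquad\text{for }0<v<\tfrac14,
\]
with $f=1$ on $[\frac14,\infty)$.
\item The best constant for a given level. For $L<1$, the infimum of $V/V^A$ over all models is $\delta/f(\delta)$. It equals $c$ for $L\le1/2$, is strictly smaller than $c$ for $L>1/2$, and is asymptotic to $\lambda/\log(1/\delta)$ as $L\uparrow1$ (Corollary \ref{ratio}).
\item Bounded volatility. The infimum of $V/V^A$ over all levels and all models with volatility ratio at most $N$ is asymptotic to $\lambda/\log N$ as $N\to\infty$ (Theorem \ref{band}).
\end{enumerate}
The lower bounds hold for every $r\ge0$ and $T>0$. The examples in items 2--4 have zero or small interest rate, and we do not claim that $f$ is optimal when a positive value of $rT$ is prescribed.

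\medskip
\noindent\textbf{Related work.}
The closest work is \cite{WL}, which concerns the exercise boundary and its integral equation for $L<1$ and $0<r<\sigma^2/2$. Perpetual versions of the contract are solved by Gapeev, Li and Wu \cite{GLW} and, with downward jumps, by Palmowski and St\c{e}pniak \cite{PSt}. The latter paper compares the two prices in a numerical example. We know of no earlier uniform lower bound on $V/V^A$ beyond the elementary one.

Describing all possible pairs of two stopping values follows the prophet regions of Hill and Kertz \cite{HK}. Proving that a price bound is sharp by an extremal martingale is standard in robust finance; see \cite{HN} for the American put. Our use of predictable processes evaluated at a last zero comes from Az\'ema and Yor \cite{AY92}, and \cite{MRY,CNP} relate put prices to last passage times by such methods. The extremal model resembles the embedding of Vallois \cite{Va}, in that its barrier moves only between excursions. It is verified with an Az\'ema--Yor martingale \cite{AY79}, chosen with the optimality property of \cite{EM} in mind.

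\medskip
\noindent\textbf{Organisation.}
Section \ref{sAz} contains two preliminary lemmas, and Section \ref{sBS} treats constant volatility. The function $f$, the exercise rules and the extremal model are constructed in Sections \ref{sf}, \ref{srules} and \ref{sex}. Section \ref{smain} combines them. The longer computations are in Appendix \ref{app}.

\section{The Optimal Stopping Problem}
We write $\E[U;A]$ for $\E[U I_A]$ and use the following notation, in addition to \eqref{const}.
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Description}\\
\midrule
$Y_t=(L-X_t)^+$&Depth of the price below $L$\\
$g_t=\sup\{t'\le t:X_{t'}\ge L\}$&Last visit to $[L,\infty)$ up to time $t$\\
$Z_\tau=\PP(\theta\ge\tau\mid\F_\tau)$&Survival probability at a stopping time $\tau$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The Az\'ema Supermartingale}\label{sAz}
The general lower bound uses the martingale property only through the next lemma.

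\begin{Lemma}\label{os}
Let $\tau\le\rho\le T$ be stopping times such that $X\le L$ on $[\tau,\rho]$ whenever $\tau<\rho$. Then
\[
\E\big[e^{-r\rho}(Y_\tau-Y_\rho)\mid\F_\tau\big]\ge0 .
\]
In particular, $\E[e^{-r\rho}Y_\rho]\le\E[e^{-r\tau}Y_\tau]$.
\end{Lemma}
\begin{proof}
We have $e^{-r\rho}(Y_\tau-Y_\rho)=e^{-r\rho}(X_\rho-X_\tau)\ge e^{-r\rho}X_\rho-e^{-r\tau}X_\tau$. The increments of the discounted price over $[\tau,\rho]$ form a bounded local martingale, so the right-hand side has conditional mean zero.
\end{proof}

\begin{Lemma}\label{weak}
The value $V$ is unchanged if $\{\tau<\theta\}$ is replaced by $\{\tau\le\theta\}$ in \eqref{V}. Hence $V=\sup_\tau\E[e^{-r\tau}(1-X_\tau)^+Z_\tau]$.
\end{Lemma}
\begin{proof}
Given $\tau$, let $\rho=\inf\{t\ge\tau:X_t>L\}\wedge T$. By Lemma \ref{os}, $Y_\rho=0$ almost surely on $\{X_\tau=L\}$. On $\{\tau=\theta<T\}$ we have $X_\tau=L$, $\rho=T$ and $Y_T>0$, so this event is null. Therefore $\tau\wedge(T-\epsilon)<\theta$ almost surely on $\{\tau\le\theta\}$. Let $\epsilon\downarrow0$ and use bounded convergence.
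\end{proof}

\subsection{The Case of Constant Volatility}\label{sBS}
For $L\ge1/2$, the following bound is earned by exercising as soon as the intrinsic value is half the price of the standard put.

\begin{Proposition}\label{BS}
If the volatility is a constant $\sigma>0$, then $V\ge cV^A$. For fixed $r\ge0$, $T$, $L$ and $x\ge L$, we have $(V,V^A)\to(c,1)$ as $\sigma\to\infty$.
\end{Proposition}
\begin{proof}
Let $P(t,z)$ be the price of the standard put at time $t$ when the stock is at $z$. We use these classical facts \cite[Section 25.2]{PS}. The function $P$ is continuous and non-increasing in each variable, and $(1-z)^+\le P\le1$. The process $e^{-rt}P(t,X_t)$ is a martingale up to the first time $\tau_B\le T$ at which $P(t,X_t)=(1-X_t)^+$.

Start at $(t,z)$ with $t<T$ and $z<L$. Let $\rho$ be the hitting time of $L$, and let $Z(t,z)$ be the probability that $\rho\le T$. The discounted value of $1-X$ is a supermartingale. Thus the discounted value of $P-(1-X)$ is a bounded submartingale up to $\rho\wedge\tau_B$, and it ends at zero if $\tau_B<\rho$. It follows that
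\[
P(t,z)-(1-z)\le Z(t,z)\big(P(t,L)-\delta\big)\le Z(t,z)\,L\,P(t,z),
\]
where the last step uses $P(t,L)\le P(t,z)\le1$. In other words,
\begin{equation}\label{Zlow}
Z(t,z)\ge\frac1L\Big(1-\frac{1-z}{P(t,z)}\Big).
\end{equation}

Now start at $(0,x)$. Put $w=\max\{\frac12,\delta\}<1$ and $\tau=\inf\{t:(1-X_t)^+\ge wP(t,X_t)\}\le\tau_B$. If $X_\tau\ge L$, then $Z_\tau=1$, and $w\ge c$. If $X_\tau<L$, then $\tau>0$ and continuity gives $1-X_\tau=wP(\tau,X_\tau)$. In that case $\tau<T$, and \eqref{Zlow} gives $wZ_\tau\ge w(1-w)/L=c$. Therefore
\[
V\ge c\,\E[e^{-r\tau}P(\tau,X_\tau)]=cV^A.
\]

For $p=1-2r/\sigma^2>0$ the process $X^p$ is a martingale, so $Z(t,z)\le(z/L)^p$. Hence $V\le\max_{0\le z\le L}(1-z)(z/L)^p$, which tends to $c$ as $\sigma\to\infty$. For each $t\in(0,T]$ we have $X_t\to0$ in probability as $\sigma\to\infty$, so $\liminf V^A\ge e^{-rt}$. Thus $V^A\to1$, and then $V\to c$.
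\end{proof}

\subsection{The Delay Equation}\label{sf}
For $v\ge\delta$ put
\[
u=u(v)=\sqrt{v-\delta},\qquad s=s(v)=\sqrt v+\sqrt{v-\delta},\qquad \beta=\beta(v)=\delta+s^2 .
\]
These functions are increasing, $u/s$ is non-decreasing, and
\begin{equation}\label{alg}
\delta=s(\sqrt v-u),\qquad \beta=2s\sqrt v=2v+2u\sqrt v,\qquad 1-\frac{2\delta}{\beta}=\frac{u}{\sqrt v}\qquad(v>\delta).
\end{equation}
If $L>1/2$, then $\delta<c$, $s(c)=\sqrt L$ and $\beta(c)=1$.

\begin{Definition}\label{deff}
For $L\le1/2$ let $f(v)=\min\{v/\delta,1\}$. For $L>1/2$ let $f$ be the continuous function on $(\delta,\infty)$ with $f=1$ on $[c,\infty)$ and
\begin{equation}\label{delay}
f'(v)=1+\frac{f(\beta(v))-2\delta}{\beta(v)},\qquad \delta<v<c .
\end{equation}
Set $f(0)=0$. If $\delta>0$, extend $f$ continuously to $\delta$ and linearly to $[0,\delta]$.
\end{Definition}

Since $\beta(v)\ge2v$, equation \eqref{delay} determines $f$ by successive integrations, starting from $c$. If $\delta>0$, finitely many steps suffice and $f'$ is bounded. For $L>1/2$ we also define
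\[
Qh(v)=u\int_u^s h(\delta+z^2)\,\frac{dz}{z^2},\qquad \delta<v\le c .
\]
This involves only the values of $h$ on $[v,\beta(v)]\subset[v,1]$. Direct integration and \eqref{alg} give $Q1=1-u/s$ and show that $Q$ fixes the identity function. Thus
\begin{equation}\label{affine}
h-Qh=\frac us\,h(0)\qquad\text{for every affine }h .
\end{equation}

\begin{Lemma}\label{propf}
Let $L>1/2$. The function $f$ is continuous and concave on $[0,\infty)$ and strictly increasing on $[0,c]$. It satisfies $f(v)-vf'(v)\ge v$ on $(\delta,c)$, and
\begin{equation}\label{inteq}
f=\frac us\,\beta+Qf\qquad\text{on }(\delta,c].
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix \ref{appf}.
\end{proof}

\begin{Lemma}\label{comp}
Let $L>1/2$ and $v_0\in(\delta,c]$. If a bounded Borel function $h$ on $[v_0,1]$ satisfies $h\le Qh$ on $[v_0,c)$ and $h\le0$ on $[c,1]$, then $h\le0$.
\end{Lemma}
\begin{proof}
We have $\sup h^+\le\big(1-u(v_0)/s(v_0)\big)\sup h^+$, and $u(v_0)>0$.
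\end{proof}

For any $L$, let $\mu$ be the measure $-f''$ on $(0,\infty)$. It is carried by $[\delta,c]$, and
\begin{equation}\label{mu}
f(v)=\int\min\{k,v\}\,\mu(dk),\qquad v\ge0 .
\end{equation}
If $\delta>0$, then $\mu$ is finite and $\mu(\{\delta\})=f(\delta)/\delta-f'(\delta+)\ge1$. For $L>1/2$ the last inequality comes from Lemma \ref{propf}. Define, for $\xi\ge0$ and $k>\delta$,
\[
\psi_k(\xi)=\Big[\big(\sqrt{(\xi-\delta)^+}-\sqrt{k-\delta}\,\big)^+\Big]^2,\qquad
\phi_k(\xi)=\min\{k,\psi_k(\xi)\},
\]
and put $\phi_\delta(\xi)=\min\{\delta,\xi\}$. Each $\phi_k$ will correspond to one exercise rule, and $\mu$ supplies the weights.

\begin{Lemma}\label{mix}
For every $\xi\in[0,1]$ we have $\int\phi_k(\xi)\,\mu(dk)\ge\xi$.
\end{Lemma}
\begin{proof}
If $L\le1/2$, the integral is $\min\{1,\xi/\delta\}\ge\xi$. Let $L>1/2$.

(i) Suppose $2\delta<\xi\le1$, so that $\xi=\beta(v)$ with $v\in(\delta,c]$. For $k>\delta$, the inequality $\psi_k(\xi)\ge k$ is equivalent to $s(v)\ge s(k)$. Hence $\phi_k(\xi)=k$ for $\delta\le k\le v$, and $\phi_k(\xi)=\psi_k(\xi)$ for $k>v$. With $h_k=\min\{k,\cdot\}$ we claim that
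\[
h_k(v)-Qh_k(v)=\frac us\,\phi_k(\xi).
\]
For $k\le v$ this is \eqref{affine} for a constant. For $k>v$, since $Q$ fixes the identity, the left-hand side is
\[
u\int_u^s\big(z^2-(k-\delta)\big)^+\frac{dz}{z^2}=\frac us\,\psi_k(\xi).
\]
Integrate the claim with respect to $\mu$. By \eqref{mu} and \eqref{inteq}, we get $\int\phi_k(\xi)\,\mu(dk)=\beta(v)=\xi$.

(ii) Suppose $\delta<\xi\le2\delta$. Then $\psi_k(\xi)\le\delta$, so the integral equals
\[
H(\xi):=\delta\mu(\{\delta\})+\int_{(\delta,c]}\psi_k(\xi)\,\mu(dk).
\]
Each $\psi_k$ is convex, and so is $H$. At a point $\xi'=\beta(v)>2\delta$, part (i) gives
\[
0\le H(\xi')-\xi'=\int_{(\delta,v]}\big(\psi_k(\xi')-k\big)\,\mu(dk)\le(\xi'-2\delta)\,\mu((\delta,v]).
\]
Letting $v\downarrow\delta$ shows that $H(2\delta)=2\delta$ and $H'(2\delta+)=1$. Convexity gives $H(\xi)\ge\xi$.

(iii) If $0<\xi\le\delta$, the integral is $\mu(\{\delta\})\xi\ge\xi$. The case $\xi=0$ is trivial.
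\end{proof}

\subsection{The Exercise Rules}\label{srules}
Fix a model and a stopping time $\nu\le T$, thought of as an exercise rule for the standard put. Let $\gamma=g_\nu$ and $\Gamma=\{X_\nu<L\}$. On $\Gamma$, the excursion below $L$ that is in progress at time $\nu$ began at $\gamma$.

On the predictable $\sigma$-field of $[0,T]\times\Omega$, consider the finite measures given by $h\mapsto\E[e^{-r\nu}h_\gamma Y_\nu;\Gamma]$ and $h\mapsto\E[e^{-r\nu}h_\gamma;\Gamma]$. The first is at most $L$ times the second. The Radon--Nikodym theorem gives a predictable process $\alpha$ with values in $[0,L]$ such that
\begin{equation}\label{RN}
\E[e^{-r\nu}h_\gamma Y_\nu;\Gamma]=\E[e^{-r\nu}h_\gamma\alpha_\gamma;\Gamma]\qquad\text{for all bounded predictable }h .
\end{equation}
One may read $\alpha_t$ as the forecast of $Y_\nu$ made at time $t$, supposing that this excursion begins at $t$. Put
\[
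\xi=\delta+\alpha_\gamma\ \text{ on }\Gamma,\qquad \xi=(1-X_\nu)^+\ \text{ off }\Gamma .
\]
Then $0\le\xi\le1$, we have $\xi\le\delta$ off $\Gamma$, and
\begin{equation}\label{mean}
\E[e^{-r\nu}\xi]=\E[e^{-r\nu}(1-X_\nu)^+].
\end{equation}

\begin{Proposition}\label{key}
We have $V\ge\E[e^{-r\nu}\phi_\delta(\xi)]$. Moreover, for every non-increasing predictable process $(k_t)_{t\in[0,T]}$ with values in $(\delta,1]$,
\[
V\ge\E\big[e^{-r\nu}\phi_{k_\gamma}(\xi)\big].
\]
\end{Proposition}
\begin{proof}
For the first claim, exercise at $\nu\wedge\inf\{t:X_t\le L\}$. This time is at most $\theta$. The payoff is $\delta$ if $L$ is reached by time $\nu$, and $\xi$ otherwise. Now apply Lemma \ref{weak}.

For the second claim, put $\kappa_t=k_t-\delta$ and
\[
d_t=\sqrt{\kappa_t\max\{\kappa_t,\alpha_t\}},\qquad h_t=1-\frac{\kappa_t}{d_t}\in[0,1],\qquad
\tau=\inf\{t\le\nu:Y_t\ge d_{g_t}\},
\]
with $\inf\emptyset=\infty$. The process $g$ is adapted and right-continuous with $g_t\le t$. Hence $(d_{g_t})$ is progressively measurable, and $\tau$ is a stopping time by the d\'ebut theorem. On each excursion of $Y$ the threshold $d_{g_t}$ is constant and at least $\kappa_T>0$, and only finitely many excursions reach height $\kappa_T$. Since $Y_0=0$, it follows that $Y_\tau=d_{g_\tau}>0$ on $\{\tau<\infty\}$. In particular $\tau\ne\gamma$. Consider the disjoint events
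\[
A_1=\{\tau<\gamma\},\qquad A_2=\{\gamma<\tau\le\nu\},\qquad A_3=\Gamma\cap\{\tau=\infty\}.
\]
They cover $\Gamma$, and $A_2\cup A_3=\Gamma\cap\{\gamma\le\tau\}$.

Let $\rho=\inf\{t\ge\tau:X_t\ge L\}\wedge\nu$. On $A_1$ we have $Y_\rho=0$. On $A_2$ we have $\rho=\nu$ and $g_\tau=\gamma$. Apply Lemma \ref{os} to $\tau\wedge\nu$ and $\rho$, and multiply by $h_{g_\tau}I\{\tau\le\nu\}$. Since $hd=d-\kappa$, this gives the first line of
\begin{align}
\E\big[e^{-r\tau}(d-\kappa)_{g_\tau};A_1\big]
&\ge\E\big[e^{-r\nu}h_\gamma(Y_\nu-d_\gamma);A_2\big]\nonumber\\
&\ge\E\big[e^{-r\nu}h_\gamma(Y_\nu-d_\gamma);A_2\cup A_3\big]\nonumber\\
&=\E\big[e^{-r\nu}h_\gamma(\alpha_\gamma-d_\gamma);A_2\cup A_3\big]
=\E\big[e^{-r\nu}\psi_{k_\gamma}(\xi);A_2\cup A_3\big].\label{chain}
\end{align}
The second inequality holds because $Y_\nu<d_\gamma$ on $A_3$. The first equality is \eqref{RN} for the predictable process $h_tI\{t\le\tau\}$. The last one is the identity $h(\alpha-d)=[(\sqrt\alpha-\sqrt\kappa)^+]^2$.

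Exercise at $\tau\wedge T$. On $A_1$ we have $\tau<\theta$, and the payoff is
\[
\delta+d_{g_\tau}=k_{g_\tau}+(d-\kappa)_{g_\tau}\ge k_\gamma+(d-\kappa)_{g_\tau}.
\]
Together with \eqref{chain}, this yields
\[
V\ge\E[e^{-r\nu}k_\gamma;A_1]+\E[e^{-r\nu}\psi_{k_\gamma}(\xi);A_2\cup A_3].
\]
The claim follows, because $\phi_k=\min\{k,\psi_k\}$ and $\phi_{k_\gamma}(\xi)=0$ off $\Gamma$.
\end{proof}

\subsection{The Extremal Model}\label{sex}
Let $L>1/2$, $x\ge L$, $\sigma>0$ and $\delta<v_0\le\bar v\le c$. In the augmented filtration of a Brownian motion $W$, put
\[
S_t=x\,e^{\sigma W_t-\sigma^2t/2},\qquad S_\infty=0,\qquad y_t=L-S_t .
\]
We define a freezing time $\zeta\le\infty$ in stages. Stage $n$ begins at a time $\zeta_n$ with $y_{\zeta_n}\le0$ and has a parameter $v_n\in[v_0,\bar v]$. Here $\zeta_0=0$. Put
\[
a_n=s(v_n)^2\le L,\qquad b_n=u(v_n)s(v_n)=\tfrac12(a_n-\delta)\in(0,a_n).
\]
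Let $\eta_n$ be the first time after $\zeta_n$ at which $y=b_n$. Let $\zeta_{n+1}\le\infty$ be the first time after $\eta_n$ at which $y\in\{0,a_n\}$. Write $\bar y$ for the running maximum of $y$ since $\eta_n$.
\begin{itemize}
\item If $y_{\zeta_{n+1}}=a_n$, set $\zeta=\zeta_{n+1}$ and finish.
\item Otherwise begin stage $n+1$ with $v_{n+1}=\min\{\bar v,\ \delta+\bar y_{\zeta_{n+1}}^{\,2}/a_n\}\ge v_n$.
\end{itemize}
The update is chosen so that, apart from the cap $\bar v$, deep excursions compensate on average for the value lost at freezing.

\begin{Proposition}\label{extremal}
The number of stages is almost surely finite. Let $\tilde\theta=\sup\{t\le\zeta:S_t\ge L\}$.

(i) For every stopping time $\tau\le\infty$, we have $\E[(1-S_\tau)^+;\tau\le\tilde\theta\,]\le v_0$.

(ii) If $\bar v=c$, then $\E[1-S_\zeta]=f(v_0)$.

(iii) If $L=1$, then $\E[1-S_\zeta]=4\bar v\,f\big(v_0/(4\bar v)\big)$.
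\end{Proposition}
\begin{proof}
Given $\F_{\eta_n}$, the martingale $y$ reaches $z\in[b_n,a_n]$ before $0$ with probability $b_n/z$. Thus stage $n$ is the last one with probability $u(v_n)/s(v_n)\ge u(v_0)/s(v_0)>0$, and then $1-S_\zeta=\beta(v_n)$. On the complementary event, $\bar y_{\zeta_{n+1}}/s(v_n)$ has the sub-probability density $u(v_n)z^{-2}$ on $[u(v_n),s(v_n)]$. Hence $(v_n)$ is the killed Markov chain with kernel $Q$, capped at $\bar v$, and it has a finite lifetime.

(i) Suppose that $\tau$ falls in stage $n$. If $y_\tau\le0$, the payoff is at most $\delta<v_n$. If $y_\tau>0$, the price returns to $L$ before $\zeta$ with conditional probability $1-y_\tau/a_n$. The conditional payoff is then $G_n(y_\tau)$, where
\[
G_n(y)=(\delta+y)\Big(1-\frac y{a_n}\Big)\le G_n(b_n)=\frac{(a_n+\delta)^2}{4a_n}=v_n .
\]
If $\tau\ge\zeta$, the payoff is zero. So the conditional payoff is always at most $M_\tau$, where
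\[
M_t=\begin{cases}
v_n,&\zeta_n\le t\le\eta_n,\\
G_n(y_t)+(\bar y_t-y_t)^2/a_n,&\eta_n\le t<\zeta_{n+1},\\
0,&t\ge\zeta .
\end{cases}
\]
On $[\eta_n,\zeta_{n+1})$ we have $M=\delta+(1-\delta/a_n)y+(\bar y^2-2y\bar y)/a_n$. Since $(\bar y-y)\,d\bar y=0$,
\[
dM=\Big(1-\frac{\delta+2\bar y}{a_n}\Big)dy .
\]
The left limit of $M$ at $\zeta_{n+1}$ is $0$ if the stage is the last one, and $\delta+\bar y^2/a_n\ge v_{n+1}$ otherwise. Thus $M$ is a bounded martingale within each stage and has no upward jumps. It is therefore a supermartingale, and $\E M_\tau\le v_0$.

(ii) Let $p(v)$ be the value of $\E[1-S_\zeta]$ when the chain starts at $v$. Then $p(c)=\beta(c)=1$. Extend $p$ by $1$ on $[c,1]$. Conditioning on the first stage shows that $p$ solves \eqref{inteq}. Lemma \ref{comp}, applied to $\pm(p-f)$, gives $p=f$.

(iii) For $\delta=0$, the kernel $Q$ and the reward $\beta(v)=4v$ commute with dilations. Dividing the chain by $4\bar v$ reduces the claim to (ii).
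\end{proof}

Freezing can be replaced by a small positive volatility.

\begin{Lemma}\label{two}
Let $r=0$, $X_0=x$ and $dX_t=\sigma_tX_t\,dW_t$, where $\sigma_t=\sigma$ for $t\le\zeta$ and $\sigma_t=\underline\sigma>0$ for $t>\zeta$. Then
\[
V\le v_0+\exp\Big(-\frac{a_0^2}{2\underline\sigma^2T}\Big),\qquad V^A\ge\E(1-S_{\zeta\wedge T})^+ .
\]
\end{Lemma}
\begin{proof}
We have $X=S$ on $[0,\zeta\wedge T]$, which gives the second bound. Unless $X$ returns to $L$ during $[\zeta,T]$, we have $\theta\le\tilde\theta<\zeta$, and Proposition \ref{extremal}(i) applies. Since $\log(L/S_\zeta)\ge a_0$, such a return requires $\underline\sigma W$ to rise by $a_0$ within time $T$ after $\zeta$. The exponential term bounds the probability of this event.
\end{proof}

\subsection{The Sharp Bounds}\label{smain}

\begin{Theorem}\label{main}
(i) Every model satisfies $V^A\le f(V)$.

(ii) Let $L>1/2$, $x\ge L$, $T>0$ and $v\in(\delta,c]$. There is a model with $r=0$ in which $V=v$ and $V^A=f(v)$. The point $(v,f(v))$ is also a limit of pairs $(V,V^A)$ from models in which the volatility takes two positive values and the rates are positive and tend to zero.
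\end{Theorem}
\begin{proof}
(i) Fix $\nu$ as in Section \ref{srules}. Proposition \ref{key} with constant $k$, together with $\phi_k\le k$, gives $\E[e^{-r\nu}\phi_k(\xi)]\le\min\{k,V\}$ for $k\in[\delta,1]$. By \eqref{mean}, Lemma \ref{mix} and \eqref{mu},
\[
\E[e^{-r\nu}(1-X_\nu)^+]\le\int\E[e^{-r\nu}\phi_k(\xi)]\,\mu(dk)\le\int\min\{k,V\}\,\mu(dk)=f(V).
\]
Take the supremum over $\nu$.

(ii) Use Section \ref{sex} with $v_0=v$ and $\bar v=c$. Put $X_t=S_{\zeta\wedge(t/(T-t))}$ for $t<T$ and $X_T=S_\zeta$, with the time-changed filtration. The paths are continuous on $[0,T]$, and stopping at high levels shows that $X$ is a local martingale there. Proposition \ref{extremal} gives $V\le v$ and $V^A\ge f(v)$. By (i),
\[
f(v)\le V^A\le f(V)\le f(v).
\]
Since $f$ is strictly increasing on $[0,c]$, it follows that $V=v$.

Next take the models of Lemma \ref{two}, and let $\sigma\to\infty$ and $\underline\sigma\to0$. Brownian scaling and bounded convergence give $\E(1-S_{\zeta\wedge T})^+\to f(v)$. Hence $\limsup V\le v$ and $\liminf V^A\ge f(v)$, and (i) forces $(V,V^A)\to(v,f(v))$. In each of these models, the Girsanov change of measure with kernel $r/\sigma_t$ produces a model with rate $r>0$. The new measure converges to the old one in total variation as $r\downarrow0$. The payoffs are bounded, so both prices converge as well.
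\end{proof}

\begin{rem}
Suppose $x\ge1$ and $r=0$. Toss a coin at time $0$, and either run a given model, with probability $\pi$, or keep the price constant. This multiplies both prices by $\pi$. By Theorem \ref{main}(ii), or Proposition \ref{BS} if $L\le1/2$, every point of the graph of $f$ over $[0,c]$ is therefore a limit of pairs $(V,V^A)$.
\end{rem}

\begin{Cor}\label{ratio}
Let $c_*(L)$ be the largest constant such that $V\ge c_*(L)V^A$ in every model.

(i) For $L<1$ we have $c_*(L)=\delta/f(\delta)$. This equals $c$ if $L\le1/2$, and is smaller than $c$ if $L>1/2$.

(ii) For $\frac12\le L\le\frac{2+\sqrt2}{4}$,
\[
c_*(L)=\frac{1-L}{1-\frac{2L-1}{4}\log\frac{L}{1-L}} .
\]

(iii) For $L=1$ we have $c_*(1)=0$ and
\begin{equation}\label{logb}
\lambda^{-1}v\log(1/v)\le f(v)\le\lambda^{-1}v\log(1/v)+v,\qquad 0<v\le\tfrac14 .
\end{equation}

(iv) As $L\uparrow1$, we have $c_*(L)\log(1/\delta)\to\lambda$.
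\end{Cor}
\begin{proof}
See Appendix \ref{appmain}.
\end{proof}

For example, a level of $5$ and a strike of $7$, as in the numerical part of \cite{WL}, give $L=5/7$. The elementary constant is then $0.285\ldots$, the best constant over all models is $0.316\ldots$, and the best constant under constant volatility is $0.35$.

The last theorem measures how quickly the constant $1/4$ is lost when the volatility is allowed to vary.

\begin{Theorem}\label{band}
Let $c_N$ be the largest constant such that $V\ge c_NV^A$ for all $L\in(0,1]$ and all models with volatility ratio at most $N$. Then
\[
c_1=\frac14\qquad\text{and}\qquad\lim_{N\to\infty}c_N\log N=\log4-1 .
\]
\end{Theorem}
\begin{proof}
The value of $c_1$ comes from Proposition \ref{BS}. The limit is proved in Appendix \ref{appmain}.
\end{proof}

\begin{rem}
Neither $x\ge L$ nor continuity can be dropped. If $x<L$ in the Black--Scholes model, then $V$ is at most the probability of reaching $L$. This tends to $0$ as $T\downarrow0$, while $V^A\ge1-x$. If $L=1$ and $X_t=e^{(r+1)t}I\{t<\mathbf e\}$ with $\mathbf e$ a standard exponential time, then $V=0<V^A$.
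\end{rem}

\begin{appendices}
\section{Auxiliary Results}\label{app}
\subsection{Proofs for Section \ref{sf}}\label{appf}

\begin{proof}[\textbf{Proof of Lemma \ref{propf}}]
(1) \emph{The integral equation.} By \eqref{alg}, $\frac us\beta=2u\sqrt v$, and \eqref{delay} can be written as
\begin{equation}\label{delay2}
f'(v)=\frac u{\sqrt v}+\frac{f(\beta)}{\beta}.
\end{equation}
Equation \eqref{inteq} says that
\[
J(v):=\frac{f(v)}u-2\sqrt v-\int_u^sf(\delta+z^2)\,\frac{dz}{z^2}
\]
vanishes. We have $J(c)=1/s(c)-2\sqrt c=0$. Since $s'/s^2=1/(u\beta)$ and the two terms containing $u'$ cancel,
\[
J'(v)=\frac1u\Big(f'(v)-\frac u{\sqrt v}-\frac{f(\beta)}\beta\Big)=0 .
\]

(2) \emph{A consequence of concavity.} Put $\Delta(v)=f(v)-vf'(v)$. Suppose that $v\in(\delta,c)$ and that $f$ is concave on $[v,\infty)$. Let $h$ be the affine function that agrees with $f$ at $v$ and at $\beta(v)$. Then $Qh(v)\le Qf(v)$, so \eqref{affine} and \eqref{inteq} give
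\[
\frac{\beta f(v)-vf(\beta)}{\beta-v}=h(0)\ge\beta .
\]
By \eqref{delay2} and \eqref{alg}, it follows that $\Delta(v)\ge\beta-v-u\sqrt v\ge v$.

(3) \emph{Concavity.} Let $I_n=[2^{-n}c,\infty)\cap(\delta,\infty)$. The function $f$ is constant on $I_0$. Suppose that it is concave on $I_n$. By (2), $\Delta(k)\ge k$ for $k\in I_n$ with $k<c$, while $\Delta(k)=1>2\delta$ for $k>c$. The function $k\mapsto(f(k)-2\delta)/k$ has derivative $(2\delta-\Delta(k))/k^2$ for $k\ne c$, so it is non-increasing on $I_n\cap[2\delta,\infty)$. The increasing function $\beta$ maps $I_{n+1}$ into this set. By \eqref{delay}, $f'$ is non-increasing on $I_{n+1}\cap(\delta,c)$. Also $f'(c-)=2L>0$. Thus $f$ is concave on $I_{n+1}$.

By induction, $f$ is concave on $(\delta,\infty)$ and strictly increasing on $(\delta,c]$, and $\Delta(v)\ge v$ on $(\delta,c)$.

(4) \emph{The left end.} If $\delta>0$, then $f(\delta)/\delta\ge f'(\delta+)+1$, so the linear extension is concave and strictly increasing. If $\delta=0$, then $f\ge\Delta>0$ shows that $f(0+)$ is finite. Equation \eqref{inteq} reads $f(v)=2v+\int_1^2f(vz^2)z^{-2}dz$. Letting $v\downarrow0$ gives $f(0+)=f(0+)/2$, so $f(0+)=0$.
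\end{proof}

\subsection{Proofs for Section \ref{smain}}\label{appmain}

\begin{proof}[\textbf{Proof of Corollary \ref{ratio}}]
(i) Concavity gives $f(v)\le vf(\delta)/\delta$, so $c_*\ge\delta/f(\delta)$ by Theorem \ref{main}(i). Equality follows from Proposition \ref{BS} if $L\le1/2$, and from Theorem \ref{main}(ii) with $v\downarrow\delta$ otherwise. In the latter case $f(v)/v$ is strictly decreasing on $[\delta,c]$ by Lemma \ref{propf}, so $\delta/f(\delta)<c/f(c)=c$.

(ii) In this range $2\delta\ge c$, so $f(\beta)=1$ in \eqref{delay}. Substitute $a=s(v)^2$, so that $v=(a+\delta)^2/(4a)$ and $f'(v)=(a+L)/(a+\delta)$. Then
\[
1-f(\delta)=\int_\delta^L\frac{(a+L)(a-\delta)}{4a^2}\,da=\frac{L-\delta}4\log\frac L\delta .
\]

(iii) Let $h(v)=v\log(C/v)$ with $C>0$. For any $L>1/2$, since $Q$ fixes the identity,
\begin{equation}\label{hlog}
\frac{h(v)-Qh(v)}{2u\sqrt v}=\frac1{2\sqrt v}\int_u^s\frac{\delta+z^2}{z^2}\log\frac{\delta+z^2}{v}\,dz .
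\end{equation}
The right-hand side is a continuous function of $\delta/v\in[0,1)$ alone. At $\delta/v=0$ it equals $\int_1^2\log z\,dz=\lambda$. Hence, for $L=1$, both bounds in \eqref{logb} solve \eqref{inteq}. On $[\frac14,1]$ the lower one is at most $1/(e\lambda)<1$. The upper one is concave and at least $1$ at both ends of $[\frac14,1]$. Lemma \ref{comp} now gives \eqref{logb}. Theorem \ref{main}(ii) with $v\downarrow0$ gives $c_*(1)=0$.

(iv) Write $f_L$ for $f$. Take the model of Theorem \ref{main}(ii) for the level $L$, with $x=1$. Raising the level to $1$ cannot increase $V$, so $f_L(v)=V^A\le f_1(v)$. Letting $v\downarrow\delta$ and using \eqref{logb} gives
\[
f_L(\delta)/\delta\le\lambda^{-1}\log(1/\delta)+1\qquad(\delta\le\tfrac14).
\]
Conversely, given $\epsilon>0$, choose $m>1$ such that \eqref{hlog} is at most $\lambda+\epsilon$ whenever $v\ge m\delta$. Let $\delta$ be so small that $m\delta<c$, and take $C=c$. Lemma \ref{comp} gives $h/(\lambda+\epsilon)\le f_L$ on $[m\delta,1]$. By concavity,
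\[
\frac{f_L(\delta)}\delta\ge\frac{f_L(m\delta)}{m\delta}\ge\frac{\log(c/(m\delta))}{\lambda+\epsilon}.
\]
Let $\delta\downarrow0$ and then $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of the limit in Theorem \ref{band}}]
Put $\ell=\log N$. Throughout, $N$ exceeds a sufficiently large absolute constant.

\medskip
\noindent\emph{The upper bound.} Use Lemma \ref{two} with
\[
L=x=T=\sigma=1,\qquad\underline\sigma=1/N,\qquad v_0=\ell/N,\qquad4\bar v=\ell^{-2}.
\]
Since $a_0=4v_0$, we get $V\le v_0+e^{-8\ell^2}=(1+o(1))v_0$. By Proposition \ref{extremal}(iii) and \eqref{logb},
\[
p:=\E[1-S_\zeta]\ge\lambda^{-1}v_0\log(N/\ell^3).
\]
Let $H$ be the time at which $S$ first hits $1+1/\ell$. Optional stopping at $H\wedge\zeta$ gives $\PP(H<\zeta)\le\ell p$. On $\{1<\zeta<H\}$, the process $S$ stays within $1/\ell$ of $1$ throughout $[0,1]$. Splitting $[0,1]$ into intervals of length $\ell^{-2}$ shows that this has probability at most $Ce^{-\ell^2/C}$, with $C$ absolute. As $0<1-S_\zeta\le\ell^{-2}$,
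\[
V^A\ge p-\ell^{-2}\PP(\zeta>1)\ge p-p/\ell-Ce^{-\ell^2/C}=(1-o(1))p .
\]
Hence $\limsup c_N\log N\le\lambda$.

\medskip
\noindent\emph{The lower bound.} Let $R=N\ell$. We prove that, for $L=1\le x$,
\begin{equation}\label{goal}
\lambda V^A\le(\log R+48)\,V .
\end{equation}
This suffices, for the following reason. If $L<1\le x$, raising $L$ to $1$ cannot increase $V$. If $L\le x<1$, let $\hat V$ and $\hat V^A$ be the prices when both the strike and the level equal $x$. By scaling they satisfy \eqref{goal}. Moreover $V^A\le1-x+\hat V^A$ and $V\ge\max\{1-x,\hat V\}$. So \eqref{goal} holds in all cases with $49$ in place of $48$.

Let $L=1\le x$, and fix $\nu$ as in Section \ref{srules}. Define
\[
m(t)=\tfrac12\min\{1,\underline\sigma\sqrt{T-t}\},\qquad\tau_0=\inf\{t:Y_t\ge m(t)\}\le T,\qquad\tau_1=\tau_0\wedge\nu,
\]
and put $m_0=m(\tau_0)=Y_{\tau_0}$ and $F=\Gamma\cap\{\tau_0<\gamma\}$.

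(1) \emph{Shallow exercise is fairly safe.} On $\{Y_{\tau_1}>0\}$ put $q=2m(\tau_1)\in(0,1]$. Since $Y_{\tau_1}\le q/2$, we have $\log X_{\tau_1}\ge-q$. The time $\eta$ at which $\int_{\tau_1}^\eta\sigma_t^2dt=q^2$ is at most $T$. By the Dambis--Dubins--Schwarz theorem,
\[
\log X_\eta\ge-q+q\mathcal N-q^2/2\ge q(\mathcal N-\tfrac32),
\]
where $\mathcal N$ is standard normal given $\F_{\tau_1}$. Thus $Z_{\tau_1}\ge\PP(\mathcal N\ge\frac32)>\frac1{16}$, and
\begin{equation}\label{shallow}
\E[e^{-r\tau_0}m_0;\tau_0<\nu]\le\E[e^{-r\tau_1}Y_{\tau_1}]\le16V .
\end{equation}
Let $\rho=\inf\{t\ge\tau_1:X_t\ge1\}\wedge\nu$. On $\Gamma\setminus F$ we have $\rho=\nu$. Lemma \ref{os} therefore gives
\begin{equation}\label{offF}
\E[e^{-r\nu}Y_\nu;F^c]\le16V .
\end{equation}

(2) \emph{Splitting into scales.} By \eqref{RN}, $\E[e^{-r\nu}Y_\nu;F]=\E[e^{-r\nu}\xi;F]$. Since $\delta=0$,
\[
\int_0^\infty\phi_k(\xi)\,\frac{dk}k=\frac\xi4+\int_{\xi/4}^\xi\big(\sqrt\xi-\sqrt k\big)^2\frac{dk}k=\lambda\xi .
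\]
Using $\phi_k(\xi)\le kI\{k<\xi\}$, we obtain on $F$
\begin{equation}\label{split}
\lambda\xi\le m_0+\int_1^R\phi_{jm_0}(\xi)\,\frac{dj}j+(\xi-Rm_0)^+ .
\end{equation}
Multiply by $e^{-r\nu}I_F$ and take expectations. The first term contributes at most $16V$, by \eqref{shallow}. For fixed $j$, apply Proposition \ref{key} with $k_t=1$ for $t\le\tau_0$ and $k_t=\min\{1,jm_0\}$ for $t>\tau_0$. As $\phi_k(\xi)=0$ for $k\ge1$, the second term contributes at most $V\log R$.

(3) \emph{Deep excursions are rare.} Apply \eqref{RN} to $h_t=I\{t>\tau_0,\ \alpha_t>Rm_0\}$. This shows that the last term of \eqref{split} contributes at most $\E[e^{-r\tau_0}(Y_\nu-Rm_0)^+;\tau_0<\nu]$. We claim that
\begin{equation}\label{tail}
\E[(Y_\nu-Rm_0)^+\mid\F_{\tau_0}]\le m_0\qquad\text{on }\{\tau_0<\nu\}.
\end{equation}
This is trivial if $Rm_0\ge1$. Otherwise $m_0<\frac12$, and $\Sigma:=N\underline\sigma\sqrt{T-\tau_0}=2Nm_0<2/\ell\le1$. Let $U$ be the maximum of $-\int_{\tau_0}^t\sigma\,dW$ over $t\in[\tau_0,T]$. The exponential martingale inequality gives $\PP(U>z\Sigma\mid\F_{\tau_0})\le e^{-z^2/2}$ for $z>0$. Also
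\[
Y_\nu\le(-\log X_\nu)^+\le2m_0+\Sigma^2/2+U\le\Sigma+U .
\]
Since $Rm_0=\ell\Sigma/2$, the left-hand side of \eqref{tail} is at most $2Nm_0\int_{\ell/2-1}^\infty e^{-z^2/2}dz\le m_0$. By \eqref{shallow}, the last term of \eqref{split} contributes at most $16V$.

Combining the three contributions with \eqref{offF} gives $\lambda\E[e^{-r\nu}Y_\nu]\le(\log R+48)V$. The supremum over $\nu$ yields \eqref{goal}, and hence $\liminf c_N\log N\ge\lambda$.
\end{proof}
\end{appendices}

\end{document}
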